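# Conditional Lower Bounds for the Online Shortest Path Problem in Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative cycles in a deterministic network can be detected in nearly linear time. We show that the corresponding task for online shortest paths is harder, even in networks of very simple structure. Our assumption is that satisfiability of branching programs of subexponential size cannot be decided exponentially faster than by exhaustive search. Under this assumption, deciding whether an instance with $m$ arcs is unbounded requires $m^{5/4-o(1)}$ time. This holds even if out-degrees are at most two, costs are small integers, each random cost is a fair coin, and deleting one arc leaves a planar acyclic network. In planar acyclic networks of this type, computing the expected cost of a given policy exactly requires $m^{3/2-o(1)}$ time under the same assumption, and we give an $O(m^{1.83})$ algorithm for it. The main tool is a way to simulate arbitrary crossings in a planar stochastic network, although no local crossover gadget exists.

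**Keywords:** online routing; recourse; negative arc costs; planar networks; Markov decision processes; fine-grained complexity

## 1 Introduction

In the online shortest path (OSP) problem, a traveler learns the costs of the arcs leaving a node on arriving there, and chooses among them so as to minimize the expected cost of the trip [19, 22]. When costs can be negative, it may pay to circulate forever. Provan [19] asked how to recognize such unbounded instances. Boyles and Rambha [8] showed that an instance is unbounded exactly when some policy has a recurrent class of negative average cost, and that policy iteration finds such a class. They left the complexity of detection open, and suggested that the network underlying the problem might make it easier than a general Markov decision process (MDP).

For bounded out-degrees the MDP has polynomial size, so linear programming gives a polynomial-time test. The deterministic problem, however, can be solved in nearly linear time, both in planar networks [11] and, with integer costs, in general ones [7]. This paper asks whether the structure of a road network, which is sparse and close to planar, allows the same for the OSP problem. Subject to a hypothesis on satisfiability, it does not.

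Let $G=(N,A)$ have $m$ arcs, an origin $s$, and a destination $v$ that is reachable from every node. Arc costs $\tilde c_{ij}$ are independent and are drawn afresh at each visit to $i$. As in [8], the traveler ends the trip by moving from $v$ to an absorbing dummy node, which we omit from $G$. If $G$ is acyclic, the optimal labels are given by $L_v=0$ and

$$L_i=\mathbb E\min_{j:(i,j)\in A}\{\tilde c_{ij}+L_j\}\qquad \forall\, i\ne v. \tag{1}$$

We write $L_i^\pi$ for the expected cost of a policy $\pi$ from node $i$. Call an instance *basic* if it has the following properties.

- $G$ is planar and acyclic, and each node has at most two outgoing arcs.
- At most one arc leaving each node is random. Its cost is $-1$ or $3$ with equal probability.
- Every other arc has cost $-1$, $0$ or $1$.

The *closure* of a basic instance is obtained by adding the arc $(v,s)$ with cost 0. The closure need not be planar. Any recurrent class of the closure, other than the dummy node, consists of repeated independent trips from $s$ to $v$. Its average cost has the sign of the expected cost of one trip. Hence the closure is unbounded if and only if $L_s<0$ in the basic instance.

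A *branching program* on $n$ Boolean variables has a state set $Q$, a start state, an accepting state, and a list of $T$ instructions. Each instruction names a variable and gives the next state as a function of the current state and that variable. The numbers $|Q|$ and $T$ are the width and length. The program is satisfiable if some assignment leads to the accepting state.

**Hypothesis.** There are no constants $\gamma,\delta>0$ such that satisfiability of branching programs of width and length at most $2^{\gamma n}$ can be decided in $O(2^{(1-\delta)n})$ time.

Assumptions of this kind were introduced by Abboud et al. [3], who showed that a deterministic algorithm violating them would yield new lower bounds for Boolean formulas. The exponential time hypothesis and its strong version for clauses of fixed width have recently been reported false (see [13, 16]), and we use neither. A CNF formula is a branching program of width three. Our hypothesis therefore follows from the strong version for clauses of unrestricted width, which is listed as still open in [13]. Running times refer to a word RAM. The lower bounds cover bounded-error randomized algorithms if the hypothesis is assumed for them.

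**Theorem 1.** *Assume the hypothesis, and let $\delta>0$.*

*(a) No algorithm decides in $O(m^{5/4-\delta})$ time whether the closure of a basic instance is unbounded, or equivalently whether $L_s<0$.*

*(b) For each $\beta\in(0,1]$, no algorithm computes $L_s^\pi$ to within $2^{-m^\beta}$ in $O(m^{1+\beta/2-\delta})$ time, given a basic instance and a policy $\pi$, even if $\pi$ is optimal. In particular, $L_s^\pi$ cannot be computed exactly in $O(m^{3/2-\delta})$ time.*

Part (b) concerns a planar Markov chain with fair coins. It says that $b$ bits of one label cost about $m\sqrt b$. Backward substitution finds them with about $mb$ bit operations, and the next theorem shows that planarity does allow a saving.

**Theorem 2.** *Let $\omega\in(2,3]$ be such that $h\times h$ matrices can be multiplied with $O(h^\omega)$ operations. Given a basic instance, a policy $\pi$ and an integer $1\le b\le 2m$, one can compute $L_s^\pi$ to within $2^{-b}$ in $O(m\,b^{3/(6-\omega)}\operatorname{polylog}m)$ time. In particular, $L_s^\pi$ can be computed exactly in $O(m^{1.83})$ time.*

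We are not aware of an earlier superlinear lower bound for these problems in planar networks. General MDPs are P-complete [17], and finite-horizon MDPs can simulate subtraction [4]. Conditional lower bounds are known for qualitative planning objectives with several targets [9] and for dynamic planar distances [2]. None of these results addresses the static planar problem.

The obstacle is that signals cannot cross in a planar stochastic network. Consider a planar acyclic gadget whose two entrances face its two exits. Its matrix of exit probabilities has nonnegative determinant [14], so it cannot exchange two labels. Monotone Boolean circuits have the same limitation [15]. We get around this by reversing a whole row of labels at once, using only three rounds of subtraction however long the row is. Any permutation then needs only polylogarithmically many such rounds, and these can be removed by interpolation. Section 2 gives this construction. Section 3 uses it to place the number of satisfying assignments of a program among the digits of one label. Section 4 makes the traveler read those digits, and Section 5 proves Theorem 2. Appendix A checks the two main gadgets numerically.

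## 2 Simulating crossings

A *row* is a finite list of real numbers. An *ordinary step* does one of three things: it places a copy of an entry next to that entry, deletes an entry, or inserts the mean of two neighboring entries between them. A *row program* applies a fixed sequence of ordinary steps to an initial row with entries in $\{-1,0,1\}$. Its size is the length of the initial row plus the number of steps. If a single entry remains, it is the *value* of the program.

**Proposition 1.** *A row program of size $C$ can be converted in $O(C)$ time into a basic instance with $O(C)$ arcs, in which the entries of the final row are the optimal labels of distinct nodes on the outer face. It is optimal to take a random arc exactly when its cost is $-1$.*

*Proof.* An initial entry is a node with an arc of that cost to $v$. A copy is a new node with a zero-cost arc to the original. The mean of nodes $j$ and $k$ is a new *mean node* $i$, with a random arc to $j$ and an arc of cost 1 to $k$. Whenever $|L_j-L_k|\le2$, equation (1) gives

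$$L_i=\tfrac12\min\{L_j-1,L_k+1\}+\tfrac12\min\{L_j+3,L_k+1\}=\tfrac12(L_j+L_k), \tag{2}$$

and the stated choice attains both minima. All entries lie in $[-1,1]$, so (2) applies throughout.

For planarity, keep the network drawn in a closed disk with the nodes of the current row on the boundary, in order. A new node is joined to one boundary node or to two consecutive ones. It can be drawn just outside the disk, which is then enlarged to reach it. A deleted entry stays in the network and leaves the boundary. ■

Three facts about row programs will be used repeatedly.

- Programs can be run side by side.
- Negating the initial row negates the value.
- If $\tau\in[0,1]$ is a multiple of $2^{-\lambda}$, bisection inserts $w+\tau(w'-w)$ between neighbors $w$ and $w'$ in $O(\lambda)$ steps.

### 2.1 Removing subtraction

A *difference step* with signs $\epsilon_1,\dots,\epsilon_d\in\{\pm1\}$ is the linear map

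$$(w_0,\dots,w_d)\mapsto\big(0,\ \epsilon_1(w_1-w_0),\ 0,\ \epsilon_2(w_2-w_1),\ 0,\dots,0,\ \epsilon_d(w_d-w_{d-1}),\ 0\big). \tag{3}$$

A *scheme* is a fixed sequence of ordinary steps and difference steps. In its size, an ordinary step counts 1 and a difference step counts the length of the row. We write

$$[a_1,\dots,a_p]=(0,a_1,0,a_2,0,\dots,0,a_p,0)$$

and call the $a_i$ *signals*.

Schemes are not networks, but a scheme with few difference steps can be replaced by a row program. Interpolation is a standard way to remove forbidden weights in counting problems (see, e.g., [20]).

**Proposition 2.** *Suppose a scheme of size $C$ with $c\ge1$ difference steps maps $[1]$ to $[Y]$, where $Y\ge0$. Let $\lambda=\lceil\log_2(c+1)\rceil$ and*

$$X=c!\,2^{-(\lambda+1)c}\,Y.$$

*Then $0\le X\le 1/2$, and both $X$ and $X^2$ are values of row programs of size $O(c^2\lambda C)$.*

*Proof.* Append steps that delete the two final zeros. For $\tau\in[0,1]$, replace each difference step by the map $(w_0,\dots,w_d)\mapsto(w_0,z_1,w_1,\dots,z_d,w_d)$, where

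$$z_i=\begin{cases}w_{i-1}+\tau(w_i-w_{i-1})&\text{if }\epsilon_i=1,\\ w_i+\tau(w_{i-1}-w_i)&\text{if }\epsilon_i=-1.\end{cases}$$

This map is affine in $\tau$, and its coefficient of $\tau$ is the map (3). The modified scheme therefore sends $(0,\varphi,0)$ to $f(\tau)\varphi$, where $f$ is a polynomial of degree at most $c$ whose coefficient of $\tau^c$ is $Y$. Only convex combinations are taken, so $0\le f(\tau)\le1$.

For $\tau_j=j2^{-\lambda}$ with $0\le j\le c$, the modified scheme can be carried out with $O(\lambda C)$ ordinary steps. Taking the $c$th finite difference of $f$ gives

$$2^{-c}\sum_{j=0}^c\binom cj(-1)^{c-j}f(\tau_j)=X. \tag{4}$$

The binomial coefficients carrying a positive sign sum to $2^{c-1}$, so $X\le1/2$.

Now let $\varphi$ be the value of a row program of size $C'$. Use $c+1$ copies of that program to form the rows $(0,(-1)^{c-j}\varphi,0)$ side by side, and apply the scheme with parameter $\tau_j$ to the $j$th of them. This leaves $c+1$ entries. Replace the row by the means of its neighboring pairs, $c$ times. By (4), the remaining entry is $X\varphi$. The total size is $O(c(C'+\lambda C))$, since $C\ge c$. Apply this with $\varphi=1$ and then with $\varphi=X$. ■

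### 2.2 Permuting signals

On a row $[a_1,\dots,a_p]$, a constant number of ordinary steps can halve a signal (by averaging it with a neighboring zero), delete a signal, insert a zero signal, or replace two consecutive signals by their mean. One difference step with alternating signs *doubles* the row, producing $[a_1,a_1,\dots,a_p,a_p]$.

Schemes with equally many difference steps can also be run side by side on consecutive groups of signals. First copy the zero at each border, so that the groups occupy disjoint parts of the row. Perform corresponding difference steps together, deleting the extra entry that appears at each border. Finally, delete one of the two zeros at each border. The number of difference steps is unchanged, and the sizes add up to within a constant factor.

**Proposition 3.** *Let $W\ge2$. Every permutation of at most $W$ signals can be performed, up to multiplication of all signals by $2^{-\sigma}$, by a scheme of size $O(W^2\log^2W)$ with exactly $3\lceil\log_2W\rceil^2$ difference steps. Here $\sigma=O(W\log^2W)$ is a positive integer depending only on $W$.*

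*Proof.* We first construct a reversal. The rows

$$\nu_d(x,y)=(x^d,\,x^{d-1}y,\dots,y^d),\qquad x,y\in\mathbb R,$$

span $\mathbb R^{d+1}$, so a linear map is determined by its action on them. We use three kinds of maps, each of size $O(d^2)$.

The map $\mathsf L$ consists of $d$ sweeps. Sweep $k$ simultaneously replaces $w_i$ by $(w_{i-1}+w_i)/2$ for all $i\ge k$. Starting from $\nu_d(x,y)$, induction shows that after sweep $k$ we have $w_i=x^{d-i}y^{i-k}((x+y)/2)^k$ for $i\ge k$. Let $\mathsf U$ be the mirror image of $\mathsf L$. These are de Casteljau's subdivision maps, and they use only ordinary steps:

$$\mathsf L\,\nu_d(x,y)=\nu_d\big(x,\tfrac{x+y}2\big),\qquad \mathsf U\,\nu_d(x,y)=\nu_d\big(\tfrac{x+y}2,y\big).$$

For $\xi,\eta\in\{\pm1,\pm\frac12\}$, the map $\mathsf D_{\xi,\eta}$ produces the entries $\xi^{d-1-i}\eta^i(w_{i+1}-w_i)$ for $0\le i<d$. It consists of one difference step, at most $d$ halvings of each resulting signal, and deletion of the zeros. It satisfies

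$$\mathsf D_{\xi,\eta}\,\nu_d(x,y)=(y-x)\,\nu_{d-1}(\xi x,\eta y).$$

Apply the six maps of Table 1, in order, to $\nu_d(x,y)$.

*Table 1: Reversing a row with three difference steps.*

| Map | Arguments of $\nu$ afterwards | Scalar factor acquired |
|---|---|---|
| $\mathsf U$ | $\big((x+y)/2,\ y\big)$ | |
| $\mathsf D_{1,-1/2}$ | $\big((x+y)/2,\ -y/2\big)$ | $(y-x)/2$ |
| $\mathsf L$ | $\big((x+y)/2,\ x/4\big)$ | |
| $\mathsf D_{1/2,-1}$ | $\big((x+y)/4,\ -x/4\big)$ | $-(x+2y)/4$ |
| $\mathsf U$ | $\big(y/8,\ -x/4\big)$ | |
| $\mathsf D_{1,-1/2}$ | $\big(y/8,\ x/8\big)$ | $-(2x+y)/8$ |

The result is $\frac1{64}(-2x^3-3x^2y+3xy^2+2y^3)\,8^{-(d-3)}\,\nu_{d-3}(y,x)$. Thus an arbitrary row $(w_0,\dots,w_d)$ is sent to the row with entries

$$w'_i=\frac{8^{-(d-3)}}{64}\big(-2w_{d-3-i}-3w_{d-2-i}+3w_{d-1-i}+2w_{d-i}\big),\qquad 0\le i\le d-3. \tag{5}$$

This is a reversal combined with a convolution of width four. Spacing the signals apart removes the effect of the convolution.

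Given $[a_1,\dots,a_p]$, replace each separating zero and each end zero by four zeros. Then $d=5p+3$, $w_{5j-1}=a_j$ for $1\le j\le p$, and all other entries vanish. Equation (5) gives

$$w'_{5j}=0\quad(0\le j\le p),\qquad w'_{5j+4}=2^{-15p-5}a_{p-j}\quad(0\le j<p).$$

Keeping only these entries leaves $2^{-15p-5}[a_p,\dots,a_1]$. The scheme has size $O(p^2)$ and three difference steps.

Define a *round* to be a partition of the signals into intervals, singletons allowed, followed by the reversal of every interval. Run the reversal schemes side by side, and then halve each signal until its total factor is $2^{-15W-5}$. This performs a round with size $O(W^2)$ and three difference steps.

It remains to write a permutation as $\lceil\log_2W\rceil^2$ rounds. We use a known divide-and-conquer argument [18]. A string of zeros and ones of length at most $W$ can be sorted in $\lceil\log_2W\rceil$ rounds: sort both halves in parallel, then reverse the middle segment $1\cdots10\cdots0$. Use this to move each signal into the half containing its target position, and recurse on both halves in parallel. Pad with rounds of singletons if necessary. ■

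## 3 Encoding satisfiability in a label

A *$(k,W)$-graph* is a directed multigraph with node levels $0,\dots,k$, a single source on level 0, and a single sink on level $k$. Each level has at most $W$ nodes. Arcs go from one level to the next and have nonnegative integer lengths. Each of the $k$ layers of arcs contains between 1 and $W$ arcs, and their lengths sum to at most $W^2$. A *path* will mean a source–sink path.

The next proposition encodes about $W^3$ assignments in such a graph. It forces repeated guesses to agree by strict convexity, a device going back to Behrend [5]. Related uses appear in [1, 21].

**Proposition 4.** *Let $B,\rho\ge1$ be integers. Consider a branching program with state set $Q$ and length $T$ in which all but $3B\rho$ variables have been fixed. Put*

$$R=2^\rho,\qquad \Lambda=(T+1)R,\qquad k=B(T+3),\qquad W=3B|Q|\Lambda^{B+4}.$$

*In $O(kW\operatorname{polylog}W)$ time one can construct a $(k,W)$-graph in which the number of paths of length $E$ equals the number of accepted assignments. The integer $E$ satisfies $1\le E\le W^2$ and depends only on $B$, $\rho$ and $T$.*

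*Proof.* Let $I=\{0,\dots,R-1\}$. Divide the free variables into $B$ blocks, and regard an assignment to a block as a triple in $I^3$. The graph has four phases.

In the two middle phases, the nodes of a level are all tuples $(q,u_1,\dots,u_B,h)$ with $q\in Q$, $0\le u_j<\Lambda$ and $0\le h\le2B\Lambda^2$. In the first and last phases, a node records only the coordinates $u_j$ currently present, each of which lies in $I$. Every allowed choice below is an arc, provided its head is in range.

1. *Opening.* For $j=B,\dots,1$, choose $x_j\in I$ and set $u_j=x_j$. The arc has length $x_j\Lambda^{B+j-1}$. On the last of these layers, also set $q$ to the start state and $h=0$.

2. *Reading.* For $i=0,\dots,T-1$, and within each $i$ for $j=1,\dots,B$, choose $y_{ij},z_{ij}\in I$ such that $u_j-iy_{ij}\in I$. If instruction $i+1$ reads a variable of block $j$, update $q$ as though that block had the value $(u_j-iy_{ij},\,y_{ij},\,z_{ij})$. An instruction reading a fixed variable is executed at $j=1$. Then add $y_{ij}$ to $u_j$ and $y_{ij}^2+z_{ij}^2$ to $h$. The arc has length $z_{ij}\Lambda^{j-1}$.

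3. *Checking.* For $j=1,\dots,B$, choose $y_j,z_j\in I$. Subtract $Ty_j$ from $u_j$ and $T(y_j^2+z_j^2)$ from $h$. The arc has length $T(R-1-z_j)\Lambda^{j-1}$. On the last of these layers, require that $q$ is accepting, $h=0$, and every $u_j$ is in $I$. Then discard $q$ and $h$.

4. *Closing.* For $j=1,\dots,B$, discard $u_j$. The arc has length $(R-1-u_j)\Lambda^{B+j-1}$.

Let $E=(R-1)\sum_{j=1}^B(T\Lambda^{j-1}+\Lambda^{B+j-1})$. Write $x'_j$ for the value of $u_j$ in the closing phase. The length of a path minus $E$ is

$$\sum_{j=1}^B\Lambda^{j-1}\Big(\sum_i z_{ij}-Tz_j\Big)+\sum_{j=1}^B\Lambda^{B+j-1}\big(x_j-x'_j\big).$$

Each bracket is an integer of absolute value less than $\Lambda$, so the total is zero only if every bracket is zero. Also $x'_j=x_j+\sum_iy_{ij}-Ty_j$. A path of length $E$ therefore has $\sum_iy_{ij}=Ty_j$ and $\sum_iz_{ij}=Tz_j$ for every $j$. The requirement $h=0$ now reads

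$$\sum_{i,j}\big((y_{ij}-y_j)^2+(z_{ij}-z_j)^2\big)=0.$$

Hence $y_{ij}=y_j$ and $z_{ij}=z_j$ for all $i$ and $j$. At each reading, $u_j-iy_{ij}=x_j$. The program has thus been run on the single assignment $(x_j,y_j,z_j)_{j\le B}$ and has accepted it. Conversely, each accepted assignment gives exactly one path of length $E$, since the corresponding choices stay in range.

Each level has at most $3B|Q|\Lambda^{B+2}$ nodes, and each node has at most $R^2$ outgoing arcs. Arcs in the middle phases have length less than $\Lambda^B\le W$. The opening or closing layer for block $j$ has $R^{B-j+1}$ arcs of length less than $R\Lambda^{B+j-1}$, so its total length is at most $\Lambda^{2B+1}\le W^2$. Finally, $E\le2B\Lambda^{2B}\le W^2$. ■

From now on we consider $F$ such graphs together. The notation $\tilde O$ hides a fixed polynomial in $k$, $\log F$ and $\log W$.

**Proposition 5.** *Let $H_1,\dots,H_F$ be $(k,W)$-graphs with $W\ge2$, and let $n_\ell$ be their total number of paths of length $\ell$. For every integer $K\ge1$, there is a scheme of size $\tilde O(KFW^2)$ mapping $[1]$ to $[Y]$, where*

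$$Y=2^{-\sigma}\sum_\ell n_\ell\,2^{-K\ell}.$$

*The number $c\ge1$ of difference steps is $\tilde O(1)$, the integer $\sigma\ge0$ is $\tilde O(W)$, and neither depends on $K$. The scheme can be constructed in $\tilde O(KFW^2)$ time.*

*Proof.* Consider one graph first, and process its layers in order. We maintain one signal for each node of the current level. Up to a common power of two, this signal is the sum of $2^{-K\cdot\text{length}}$ over all routes from the source to that node. A layer is processed in four stages.

1. Double the row $\lceil\log_2W\rceil$ times, deleting surplus signals each time, so that each node has one copy of its signal for each outgoing arc.
2. Halve the signal of each arc $K$ times its length. This takes at most $KW^2$ halvings in total.
3. Use Proposition 3 to make arcs with the same head consecutive.
4. Add up each group in $\lceil\log_2W\rceil$ passes. A pass replaces consecutive pairs within a group by their means and halves any unpaired signal. A node with no entering arc receives a zero signal.

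The common power of two and the number of difference steps depend only on $k$ and $W$, so the schemes for the $F$ graphs can be run side by side. Create their $F$ inputs by $\lceil\log_2F\rceil$ doublings, and add their outputs as in stage 4. The bounds follow by summing over layers and graphs. ■

## 4 Detecting unbounded instances

### 4.1 Reading a digit

The number $n_E$ now determines a block of digits in the middle of the number $X$ of Proposition 2. An unboundedness test reports only a sign, so the traveler's decisions must remove the leading digits. They will do so by repeatedly folding a parabola. The folding is related to the polyhedral approximation of a disk in [6] and to the approximation of $x^2$ by tent maps in [23].

**Proposition 6.** *Let $0\le X\le1/2$, and suppose $X$ and $X^2$ are values of row programs of size at most $C$. For all integers $r\ge0$ and $e\ge1$, one can construct in $O(C+r^2+e)$ time a basic instance with*

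$$L_s=\tfrac14\operatorname{dist}(X,2^{-r}\mathbb Z)^2-2^{-e}.$$

*Proof.* Let $d_i=\operatorname{dist}(X,2^{-i}\mathbb Z)$ and $h_i=2^{-i-1}$. Define

$$p_i=\tfrac14d_i^2,\qquad q_i=\tfrac14(h_i-d_i)^2.$$

We have $d_{i+1}=\min\{d_i,h_i-d_i\}$, and hence $|h_{i+1}-d_{i+1}|=|h_i/2-d_i|$. Expanding the squares gives

$$p_{i+1}=\min\{p_i,q_i\},\qquad q_{i+1}=\tfrac12(p_i+q_i)-4^{-i-3}. \tag{6}$$

Since $d_0=X$, the initial values are $p_0=X^2/4$ and $q_0=\frac12\big(\frac12(X^2-X)+\frac18\big)$. A row program of size $O(C)$ produces the row $(p_0,q_0)$. Proposition 1 realizes it by two nodes on a common face.

To subtract $2^{-e}$ from the label $a$ of a node, first add a node with an arc of cost $-1$ to it. Then add $e$ mean nodes, each formed from the original node and the node added just before. Their labels are $a-\frac12,\dots,a-2^{-e}$. This gadget is a fan attached at a single node. It can be drawn in any face incident to that node, with its last node on the boundary of that face.

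Suppose the nodes for $p_i$ and $q_i$ share a face. In that face, add a node with zero-cost arcs to both of them; its label is $p_{i+1}$. Also add their mean node. The four new arcs bound a new face incident to both new nodes. Inside this face, attach to the mean node a fan subtracting $4^{-i-3}$. By (6), the last node of the fan has label $q_{i+1}$, and it shares a face with the node for $p_{i+1}$.

This stage adds $O(i+1)$ arcs. The two labels at every mean node differ by at most 2, so (2) applies. After $r$ stages, subtract $2^{-e}$ from $p_r$ and call the resulting node $s$. ■

### 4.2 Completing the reduction

*Proof of Theorem 1.* Let $H_1,\dots,H_F$ be $(k,W)$-graphs and let $1\le E\le W^2$. We first reduce the question of whether $n_E=0$ to each of the two problems.

Take $c$ and $\sigma$ from Proposition 5, and put

$$K=\lceil\log_2(4\,c!\,FW^k)\rceil=\tilde O(1).$$

The graphs have at most $FW^k$ paths in total, so $c!\sum_\ell n_\ell\le2^K/4$. Propositions 2 and 5 give row programs of size $\tilde O(FW^2)$ for $X$ and $X^2$, where

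$$X=c!\,2^{-\sigma-(\lambda+1)c}\sum_\ell n_\ell\,2^{-K\ell}.$$

Let $r=\sigma+(\lambda+1)c+K(E-1)=\tilde O(W^2)$. In $2^rX$, the terms with $\ell<E$ are integers. The remaining terms sum to

$$2^{-K}(c!\,n_E+\theta),\qquad \theta=c!\sum_{\ell>E}n_\ell\,2^{-K(\ell-E)}\le\tfrac14.$$

This sum is itself at most $1/4$, so it equals the distance from $2^rX$ to $\mathbb Z$. Consequently

$$\operatorname{dist}(2^rX,\mathbb Z)\le2^{-K}/4\ \text{ if }n_E=0,\qquad \operatorname{dist}(2^rX,\mathbb Z)\ge2^{-K}\ \text{ if }n_E>0. \tag{7}$$

For part (a), apply Proposition 6 with $e=2(r+K+2)$. By (7), $L_s<0$ if $n_E=0$, and $L_s>0$ otherwise. The instance has $\tilde O(FW^2+W^4)$ arcs.

For part (b), apply Proposition 1 to the program for $X$. This gives a basic instance with $\tilde O(FW^2)$ arcs and a known optimal policy $\pi$ with $L_s^\pi=X$. By (7), an approximation of $X$ to within $2^{-b}$, where $b=r+K+2=\tilde O(W^2)$, determines whether $n_E=0$. In both parts, the construction time obeys the same bound as the number of arcs.

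It remains to choose the parameters. Set $\beta=1/2$ for part (a), and in both parts let $\alpha=\beta/(2+\beta)$. For a small constant $\varepsilon>0$, put

$$B=\lceil1/\varepsilon\rceil,\qquad \gamma=\varepsilon/(B+5).$$

Consider a branching program on $n$ variables with width and length at most $2^{\gamma n}$, where $n$ is large. Let $\rho=\lfloor\alpha n/B\rfloor$. Leave $3B\rho\le n$ variables free, and apply Proposition 4 for each of the $F=2^{n-3B\rho}$ assignments to the other variables. All these graphs have the same $k$, $W$ and $E$, and the program is satisfiable if and only if $n_E>0$. Moreover,

$$F=O(2^{(1-3\alpha)n}),\qquad W=O(2^{(\alpha+3\varepsilon)n}),\qquad k=O(2^{\varepsilon n}).$$

The factors hidden by $\tilde O$ are therefore $2^{O(\varepsilon)n}$, with an absolute constant in the exponent.

In part (a), $\alpha=1/5$, so both $FW^2$ and $W^4$ are at most $2^{(4/5+O(\varepsilon))n}$. An $O(m^{5/4-\delta})$ test, where we may assume $\delta\le1/4$, would decide satisfiability in time

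$$2^{(1-4\delta/5+O(\varepsilon))n}.$$

In part (b), the instance has at most $2^{(1-\alpha+O(\varepsilon))n}$ arcs, and $b\le2^{(2\alpha+O(\varepsilon))n}$. Pad the instance with a path of zero-cost arcs ending at $v$ until $m^\beta\ge b$. Since $2\alpha=\beta(1-\alpha)$, we still have $m\le2^{(1-\alpha+O(\varepsilon/\beta))n}$. Also $(1-\alpha)(1+\beta/2)=1$. An $O(m^{1+\beta/2-\delta})$ algorithm, where we may assume $\delta\le\beta/2$, would decide satisfiability in time

$$2^{(1-(1-\alpha)\delta+O(\varepsilon/\beta))n}.$$

For small enough $\varepsilon$, each of these bounds contradicts the hypothesis. The claim about exact computation is the case $\beta=1$. ■

The loss from $3/2$ to $5/4$ comes entirely from the fans in Proposition 6. Suppose arc costs of the form $-2^{-e}$ are allowed and are written by their exponents, as in floating-point notation. Each fan then becomes one arc and the instance has $\tilde O(FW^2)$ arcs. Taking $\alpha=1/3$ proves part (a) with exponent $3/2$ in that input model.

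## 5 Evaluating a policy

We use Frederickson's division of a planar graph [12]. For a parameter $1\le g=O(m)$, the arcs can be partitioned in $O(m\log m)$ time into $O(m/g)$ pieces, each with $O(g)$ arcs and $O(\sqrt g)$ boundary nodes. A node is a boundary node if it belongs to more than one piece. We count $s$ and $v$ as boundary nodes too.

*Proof of Theorem 2.* We suppress factors polylogarithmic in $m$. Under $\pi$, all transition probabilities are $0$, $1/2$ or $1$, and the expected cost of a step is a bounded multiple of $1/2$. Divide the network with $g=\lceil b^{2/(6-\omega)}\rceil$, so that $g^{3/2}=O(b)$.

For boundary nodes $i$ and $j$ of a piece $\Pi$, let $M^\Pi_{ij}$ be the probability that a traveler at $i$ leaves by an arc of $\Pi$ and that the next boundary node visited is $j$. Let $a_i^\Pi$ be the expected cost up to the next boundary node, counted as zero if the first arc is not in $\Pi$. For a boundary node $i\ne v$,

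$$L_i^\pi=\sum_{\Pi\ni i}\Big(a_i^\Pi+\sum_jM^\Pi_{ij}L_j^\pi\Big). \tag{8}$$

The coefficients are dyadic numbers with $O(g)$ bits. They can be computed exactly by $O(\sqrt g)$ backward passes through the piece, in $O(g^{5/2})$ time per piece.

Evaluate (8) in reverse topological order, rounding each label to $b+\lceil\log_2(m+1)\rceil$ binary places. The coefficients of the labels on the right sum to one. Each rounding therefore increases the largest error by at most its own size, and the final error is at most $2^{-b}$.

Within a piece, number the $p=O(\sqrt g)$ boundary nodes in the order of evaluation, padding $p$ to a power of two. Then $M^\Pi$ is strictly lower triangular. Its lower triangle is partitioned into square blocks, one for each dyadic interval of indices. The columns of a block form the first half of the interval, and its rows form the second half. As soon as the labels for the columns of a block are known, multiply them by the block and add the results to running totals for its rows. Every contribution in (8) is then available when it is needed.

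To apply an $h\times h$ block, cut each of the $h$ labels into $O(b/g)$ segments of $g$ bits. The task becomes the product of an $h\times h$ matrix and an $h\times O(b/g)$ matrix, both with $O(g)$-bit entries. Since $h=O(b/g)$, this takes $O(b/(gh))$ square matrix products, and hence $O(h^{\omega-1}b)$ time. There are $O(p/h)$ blocks of each size $h$, so one piece takes $O(g^{(\omega-1)/2}b)$ time. The total is

$$O\Big(\frac mg\big(g^{5/2}+g^{(\omega-1)/2}\,b\big)\Big)=O\big(m\,b^{3/(6-\omega)}\big).$$

All labels are multiples of $2^{-m}$, so $b=m+2$ determines $L_s^\pi$ exactly. With $\omega=2.376$ [10], we have $3/(6-\omega)<0.828$, which gives $O(m^{1.83})$ including the logarithmic factors. ■

## 6 Conclusion

This paper examined how far network structure can simplify the online shortest path problem. Assuming the hypothesis on branching programs, unbounded instances cannot be detected in nearly linear time, even when the network is planar and acyclic apart from one arc. Under the same assumption, the exponent of exact policy evaluation in basic instances lies between $3/2$ and $1.83$.

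The bounds are not tight. For detection in closures of basic instances, exact backward substitution takes $O(m^2)$ time, against the lower exponent $5/4$. The hard instances have exponentially small margins, so the results say nothing against fast tests with a fixed tolerance. Finally, the nested cycles in Proposition 6 prevent the arc $(v,s)$ from being drawn without crossings. Whether unboundedness can be detected in nearly linear time when the entire network is planar remains open.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, SETH-based lower bounds for subset sum and bicriteria path, arXiv:1704.04546, 2017.

[2] A. Abboud and S. Dahlgaard, Popular conjectures as a barrier for dynamic planar graph algorithms, Proc FOCS, 2016.

[3] A. Abboud, T.D. Hansen, V. Vassilevska Williams, and R. Williams, Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made, Proc STOC, 2016.

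[4] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, and M. Shirmohammadi, On the complexity of value iteration, Proc ICALP, 2019.

[5] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc Nat Acad Sci USA 32 (1946), 331–332.

[6] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math Oper Res 26 (2001), 193–205.

[7] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, Proc FOCS, 2022.

[8] S.D. Boyles and T. Rambha, A note on detecting unbounded instances of the online shortest path problem, Networks 67 (2016), 270–276.

[9] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil, Algorithms and conditional lower bounds for planning problems, arXiv:1804.07031, 2018.

[10] D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, J Symbolic Comput 9 (1990), 251–280.

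[11] J. Fakcharoenphol and S. Rao, Planar graphs, negative weight edges, shortest paths, and near linear time, J Comput Syst Sci 72 (2006), 868–889.

[12] G.N. Frederickson, Fast algorithms for shortest paths in planar graphs, with applications, SIAM J Comput 16 (1987), 1004–1022.

[13] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, After ETH: Foundations of subexponential parameterized algorithms, arXiv:2612.03668, 2026.

[14] B. Lindström, On the vector representations of induced matroids, Bull London Math Soc 5 (1973), 85–90.

[15] W.F. McColl, Planar crossovers, IEEE Trans Comput C-30 (1981), 223–225.

[16] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.

[17] C.H. Papadimitriou and J.N. Tsitsiklis, The complexity of Markov decision processes, Math Oper Res 12 (1987), 441–450.

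[18] R.Y. Pinter and S. Skiena, Genomic sorting with length-weighted reversals, Genome Informatics 13 (2002), 103–111.

[19] J.S. Provan, A polynomial-time algorithm to find shortest paths with recourse, Networks 41 (2003), 115–125.

[20] S.P. Vadhan, The complexity of counting in sparse, regular, and planar graphs, SIAM J Comput 31 (2001), 398–427.

[21] P. Vrana and M. Christandl, Entanglement distillation from Greenberger–Horne–Zeilinger shares, Comm Math Phys 352 (2017), 621–627.

[22] S.T. Waller and A.K. Ziliaskopoulos, On the online shortest path problem with limited arc cost dependencies, Networks 40 (2002), 216–227.

[23] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017), 103–114.

## Appendix A An example

Table 2 applies the maps of Table 1 to two rows with $d=4$. An entry at the right end emerges at the left end, and an entry at the left end emerges at the right end.*Table 2: Two signals changing places.*

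| Map | First row | Second row |
|---|---|---|
| (input) | $(0,0,0,0,256)$ | $(256,0,0,0,0)$ |
| $\mathsf U$ | $(16,32,64,128,256)$ | $(16,0,0,0,0)$ |
| $\mathsf D_{1,-1/2}$ | $(16,-16,16,-16)$ | $(-16,0,0,0)$ |
| $\mathsf L$ | $(16,0,0,0)$ | $(-16,-8,-4,-2)$ |
| $\mathsf D_{1/2,-1}$ | $(-4,0,0)$ | $(2,-2,2)$ |
| $\mathsf U$ | $(-1,0,0)$ | $(0,0,2)$ |
| $\mathsf D_{1,-1/2}$ | $(1,0)$ | $(0,-1)$ |

By linearity, $(a,0,0,0,a')$ is sent to $(a',-a)/256$, in agreement with (5).

To illustrate (6), take $X=5/16$. In units of $1/1024$, the pairs $(p_i,q_i)$ for $i=0,1,2,3$ are

$$(25,9),\quad(9,1),\quad(1,1),\quad(1,0),$$

and the constants subtracted along the way are $16$, $4$ and $1$. Thus $p_3=\frac14(1/16)^2$, since $X$ is at distance $1/16$ from the multiples of $1/8$. One more stage gives $p_4=0$, since $X$ is a multiple of $1/16$.
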